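# A quadratic lower bound for suboptimal multilevel preconditioners on red-green meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how slowly the condition number of a multilevel preconditioner can grow if it is unbounded. We consider linear finite elements on nested red-green meshes in 2D and 3D, and additive preconditioners with the usual level scaling and arbitrary smoothing spaces. These include the hierarchical basis (HB), wavelet modified hierarchical basis (WHB), and Bramble-Pasciak-Xu (BPX) preconditioners. We prove that such a preconditioner is either optimal or has, for every $L$, condition number at least $cL^2$ on some block of $L$ consecutive levels. Thus any $o(L^2)$ estimate that is uniform in the starting level implies optimality. We then determine all growth rates of stationary WHB methods, which are local and have finitely many local patterns up to scaling. Their condition number on $J$ levels has exact order $J^n\mu^J$, with an integer $n\ge0$ and $\mu\ge1$. Linear growth is impossible, and every other pair $(n,\mu)$ occurs on a uniformly refined cube. As a side result, the WHB condition number is bounded by a multiple of the fourth power of the $H^1$-norm of the level projections, and this exponent is sharp.

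## 1. Introduction

In this article we study what remains of the optimality theory for multilevel preconditioners when its hypotheses fail. The model problem is
$$-\nabla\cdot(p\nabla u)+qu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega ,$$
where $p$ is bounded, symmetric and uniformly positive definite, and $q$ is bounded and nonnegative. It is discretized in nested linear finite element spaces $\mathcal S_0\subset\mathcal S_1\subset\cdots$. We write $\kappa_J$ for the preconditioned condition number on $\mathcal S_J$, and call a method *optimal* if $\sup_J\kappa_J<\infty$.

Under uniform refinement, the HB method has $\kappa_J$ of order $J^2$ in 2D [20] and $2^J$ in 3D [15]. The BPX preconditioner [5] is optimal [4, 9, 16]. Vassilevski and Wang [18] stabilized the hierarchical basis by subtracting approximations $Q_j^a$ of the $L_2$-projections $Q_j$, subject to
$$\|(Q_j^a-Q_j)u\|_{L_2}\le\gamma\|Q_ju\|_{L_2}.\tag{1.1}$$
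Aksoylu and Holst [1, Theorem 8.2] proved that this method is optimal for small $\gamma$ under the local 3D red-green refinement of Bornemann, Erdmann and Kornhuber (BEK) [3]. Following Vassilevski and Wang, they also showed that $H^1$-stability of the level projections is necessary for optimality [1, Theorem 9.1].

One might hope to extend these results to cruder corrections at a small price, such as a factor $\log J$ or $J$. We show that such an extension is impossible for estimates that are uniform in the starting level, and for stationary methods. Throughout, a *WHB method* is a hierarchical basis with any uniformly $L_2$-bounded coarse grid correction. We do not require (1.1).

Let $\kappa_{k,m}$ be the condition number on $\mathcal S_m$ when the levels up to $k$ are replaced by an exact solve, and put $\kappa^{[L]}=\sup_k\kappa_{k,k+L}$. The two main results are the following.

1. **The lower bound** (Theorems 3.1 and 6.2). For arbitrary smoothing spaces, either the method is optimal or $\kappa^{[L]}\ge cL^2$ for all $L$. The constant $c>0$ depends only on the mesh constants. Every rate $\kappa^{[L]}\eqsim L^\beta$ with real $\beta\ge2$ occurs.

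2. **The growth law** (Theorems 5.2 and 6.1). A stationary WHB method has $\kappa_J\eqsim J^n\mu^J$, with an integer $n\ge0$, a real $\mu\ge1$, and $(n,\mu)\ne(1,1)$. All these pairs occur in 3D. The stationary class includes any fixed number of Jacobi steps for the mass matrix, under standard uniform refinement or self-similar refinement towards a vertex.

The side result (Theorem 7.1) is the sharp quantitative converse of [1, Theorem 9.1].

The earlier work known to us gives upper bounds, criteria for stability, or rates for particular methods. Dahmen [8] derives stability from direct and inverse estimates for the primal and dual spaces. Transfer operator criteria in the shift-invariant setting are due to Cohen and Daubechies [6] and Lorentz and Oswald [13]; see also Maes and Bultheel [14]. The operator $\Phi$ in §5 is a version of theirs. Recent upper bounds for BPX are in [11]. We are not aware of an earlier lower bound for all suboptimal splittings, or of a general determination of the growth of $\kappa_J$ at spectral radius one.

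The proof of the lower bound borrows the IMS localization formula from spectral theory [7] and applies it to the level index. The closest analogue is the spectral gap criterion for spin chains of Knabe [12] and Gosset and Mozgunov [10]. The latter authors credit Kitaev with a version for one-dimensional matrices, such as tridiagonal ones.

***Outline of the paper.*** In §2 we fix the meshes and preconditioners. The lower bound is proved in §3. In §4 we reduce the WHB condition number to a matrix recursion, which is analyzed in §5. The examples are constructed in §6, and §7 treats the $H^1$-norms of the projections. We conclude in §8.

## 2. Preliminaries and the multilevel splitting

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polyhedron with simplicial meshes $\mathcal T_0,\mathcal T_1,\dots$. The *level* of a simplex is $\ell(\tau)=\min\{j:\tau\in\mathcal T_j\}$. We use the following properties, which hold for the BEK procedure [1, §3].

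**Assumption 2.1. Regularity:** The meshes are nested, conforming and uniformly shape regular. Simplices of $\mathcal T_j$ that touch have comparable diameters.

**Assumption 2.2. Levels:** We have $\operatorname{diam}\tau\eqsim2^{-\ell(\tau)}$. Only simplices of level $j$ are subdivided in passing from $\mathcal T_j$ to $\mathcal T_{j+1}$, and new vertices are edge midpoints.

Let $\mathcal S_j\subset H^1_0(\Omega)$ be the linear finite element space on $\mathcal T_j$, with interior nodes $\mathcal N_j$ and nodal basis $\phi_z^{(j)}$. We assume $\mathcal S_0\neq\{0\}$. Let $Y_j$ be the set of vertices of simplices of level $j$. We write $\|\cdot\|$ for the $L_2$-norm of a function, $a(u,v)=(\nabla u,\nabla v)$, and $|u|_1^2=a(u,u)$. The $a$-orthogonal projection onto $\mathcal S_k$ is $P_k$.

We need the standard strengthened Cauchy-Schwarz inequality [19].

**Lemma 2.3.** *There is $\sigma\ge1$, depending only on the mesh constants, such that*
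$$|a(u,w)|\le\sigma\,2^{(l+j)/2}|u|_1\|w\|,\qquad u\in\mathcal S_l,\ w\in\mathcal S_j,\ l\le j.\tag{2.1}$$

*Proof.* Integration by parts gives $a(u,w)=\sum_{\tau\in\mathcal T_l}\int_{\partial\tau}w\,\partial_nu$. By scaling, $\|\nabla u\|^2_{L_2(\partial\tau)}\lesssim2^l\|\nabla u\|^2_{L_2(\tau)}$. The boundary $\partial\tau$ consists of faces of simplices of $\mathcal T_j$ inside $\tau$, so $\|w\|^2_{L_2(\partial\tau)}\lesssim2^j\|w\|^2_{L_2(\tau)}$. Now apply the Cauchy-Schwarz inequality. ∎

The case $u=w$, $l=j$ is the inverse inequality. Expanding the square and summing a geometric series, we obtain
$$\Big|v+\sum_{j=k+1}^mw_j\Big|_1^2\lesssim|v|_1^2+\sum_{j=k+1}^m4^j\|w_j\|^2,\qquad v\in\mathcal S_k,\ w_j\in\mathcal S_j.\tag{2.2}$$

For $j\ge1$, choose *any* smoothing space $\tilde{\mathcal S}_j\subset\mathcal S_j$ with $\mathcal S_{j-1}+\tilde{\mathcal S}_j=\mathcal S_j$. The sum need not be direct. Define $M_j:H_0^1\to\tilde{\mathcal S}_j$ by
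$$4^j(M_ju,w)=a(u,w),\qquad w\in\tilde{\mathcal S}_j.$$
Each $M_j$ is symmetric and nonnegative with respect to $a$. The preconditioned operator on $\mathcal S_m$ with coarse space $\mathcal S_k$ is
$$M_{k,m}=P_k+\sum_{j=k+1}^mM_j .$$
Let $\lambda_{k,m}$ be its smallest eigenvalue and $\kappa_{k,m}$ its condition number, and put $\kappa_J=\kappa_{0,J}$. The additive Schwarz identity [16] reads
$$a(M_{k,m}^{-1}u,u)=\min\Big\{|v|_1^2+\sum_{j=k+1}^m4^j\|w_j\|^2\Big\},\tag{2.3}$$
where the minimum is over $u=v+\sum w_j$ with $v\in\mathcal S_k$ and $w_j\in\tilde{\mathcal S}_j$. By (2.2), the largest eigenvalue is bounded. It is at least one because $M_{k,m}\ge P_k$. Hence
$$\lambda_{k,m}^{-1}\le\kappa_{k,m}\lesssim\lambda_{k,m}^{-1}.\tag{2.4}$$

Replacing $a$ or the level inner products by uniformly equivalent forms changes the condition numbers by bounded factors. The results therefore cover the coefficients of §1 and the usual diagonal smoothers.

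## 3. The quadratic lower bound

**Theorem 3.1.** *For any smoothing spaces and $1\le L\le J$,*
$$\lambda_{0,J}\ \ge\ \min_{0\le k\le J-L}\lambda_{k,k+L}-\frac{10^3\sigma^2}{L^2}.\tag{3.1}$$
*Consequently, with $c>0$ depending only on the mesh constants,*
$$\max_{0\le k\le J-L}\kappa_{k,k+L}\ \ge\ c\min\{L^2,\kappa_J\}.\tag{3.2}$$
*If the method is not optimal, then $\kappa^{[L]}\ge cL^2$ for every $L$. If it is optimal, then $\sup_L\kappa^{[L]}<\infty$.*

*Proof.* Write $M=M_{0,J}$. Decompose $u\in\mathcal S_J$ orthogonally as $u=\sum_{l=0}^Ju_l$, where $u_l=(P_l-P_{l-1})u$ and $P_{-1}=0$.

*Step 1: decay between levels.* If $l>j$, then $M_ju_l=0$. If $l\le j$, then (2.1) and the identity $a(M_ju_l,u_l)=4^j\|M_ju_l\|^2$ give
$$a(M_ju_l,u_l)\le\sigma^22^{l-j}|u_l|_1^2 .$$
For $l\ne n$ we have $a(P_0u_l,u_n)=0$. The Cauchy-Schwarz inequality for each $M_j$ then yields
$$|a(Mu_l,u_n)|\le\sigma^2\sum_{j\ge\max(l,n)}2^{(l+n)/2-j}|u_l|_1|u_n|_1=2\sigma^22^{-|l-n|/2}|u_l|_1|u_n|_1.\tag{3.3}$$

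*Step 2: localization.* Let $\chi(i)=\sqrt{2/(L+1)}\,\sin\frac{\pi i}{L+1}$ for $1\le i\le L$, and let $\chi(i)=0$ for all other integers. Then
$$\sum_i\chi(i)^2=1,\qquad\sum_i(\chi(i+1)-\chi(i))^2=2-2\cos\frac\pi{L+1}\le\frac{\pi^2}{L^2}.$$
By the triangle inequality, $\omega(h)=\sum_i\chi(i)\chi(i+h)$ satisfies
$$0\le1-\omega(h)=\frac12\sum_i(\chi(i+h)-\chi(i))^2\le\frac{\pi^2h^2}{2L^2}.$$
For $k\in\mathbb Z$ put $u^{(k)}=\sum_l\chi(l-k)u_l$. Then $\sum_k|u^{(k)}|_1^2=|u|_1^2$, and
$$\sum_ka(Mu^{(k)},u^{(k)})=\sum_{l,n}\omega(l-n)\,a(Mu_l,u_n).$$
By (3.3), this sum differs from $a(Mu,u)$ by at most
$$\frac{\pi^2\sigma^2}{L^2}\sum_{h\in\mathbb Z}h^22^{-|h|/2}\,|u|_1^2\le\frac{10^3\sigma^2}{L^2}|u|_1^2,$$
since the series is less than $97$.

*Step 3: comparison with a block.* Let $k'=\min\{\max\{k,0\},J-L\}$. Then $u^{(k)}\in\mathcal S_{k'+L}$. If $k\ge0$, then $P_{k'}u^{(k)}=0$. If $k<0$, then $P_{k'}=P_0$ is a summand of $M$. In both cases,
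$$a(Mu^{(k)},u^{(k)})\ge a(M_{k',k'+L}u^{(k)},u^{(k)})\ge\lambda_{k',k'+L}|u^{(k)}|_1^2 .$$
Summing over $k$ proves (3.1), and (3.2) follows from (2.4).

For a method that is not optimal, choose $J\ge L$ with $\kappa_J\ge L^2$ in (3.2). For an optimal method, take a minimizing splitting for $M_{0,m}$ in (2.3) and merge its terms up to level $k$. By (2.2), this gives $\kappa_{k,m}\lesssim\kappa_m$. ∎

**Remark 3.2.** The lower bounds pass to the multiplicative method. Apply the corrections $N_k=P_k$ and $N_j=\sigma^{-2}M_j$, $k<j\le m$, in any order. They satisfy $0\le N_j\le I$. Let $E$ be the error operator, $u$ the initial error, and $e_j$ the error just before $N_j$ is applied. Then $\delta=|u|_1^2-|Eu|_1^2$ satisfies $\delta\ge\sum_ja(N_je_j,e_j)$, and so
$$\delta\le2a(u-Eu,u)=2\sum_ja(N_je_j,u)\le2\delta^{1/2}a(M_{k,m}u,u)^{1/2}.$$
Thus the squared contraction number is at least $1-4\lambda_{k,m}$.

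We shall need the stability of the local BPX splitting. This is known (cf. [1, 4, 9, 16]), but Theorem 3.1 reduces it to an elementary $O(L)$ estimate.

**Lemma 3.3.** *Every $u\in\mathcal S_J$ can be written as $u=\sum_{j=0}^Jv_j$, with $v_j\in\operatorname{span}\{\phi_z^{(j)}:z\in Y_j\cap\mathcal N_j\}$ and $\sum_j4^j\|v_j\|^2\lesssim|u|_1^2$.*

*Proof.* Let $\Theta_j$ be a Scott-Zhang projection onto $\mathcal S_j$ [17]. At each interior node, choose the averaging face in a simplex of $\mathcal T_j\cap\mathcal T_{j+1}$ whenever possible. These simplices are never refined, so $\Theta_ju=u$ on them for every $u\in\bigcup_m\mathcal S_m$. All other simplices of $\mathcal T_j$ have level $j$. The local Scott-Zhang estimates therefore give
$$|\Theta_ju|_1+2^j\|u-\Theta_ju\|\lesssim|u|_1,\qquad u\in\textstyle\bigcup_m\mathcal S_m.\tag{3.4}$$
The function $(\Theta_j-\Theta_{j-1})u$ vanishes on the simplices of $\mathcal T_j$ of level less than $j$, so it belongs to the stated span.

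Take these spans as smoothing spaces. For $u\in\mathcal S_{k+L}$, the splitting
$$u=\Theta_ku+\sum_{j=k+1}^{k+L}(\Theta_j-\Theta_{j-1})u$$
and (3.4) show that $\kappa^{[L]}\lesssim L$. By Theorem 3.1 the method is optimal. The claim follows from (2.3), with the Poincaré inequality for $v_0$. ∎

## 4. The WHB preconditioner

Let $I_j$ be nodal interpolation and $\mathcal S_j^f=(I-I_{j-1})\mathcal S_j$. A WHB method is given by linear maps $Q^a_{j-1}:\mathcal S_j^f\to\mathcal S_{j-1}$ that are uniformly bounded in $L_2$. Sons and fathers have comparable volumes, so $I_{j-1}$ is uniformly $L_2$-bounded on $\mathcal S_j$. The same then holds for the projections
$$\Pi_j=I_{j-1}+Q_{j-1}^a(I-I_{j-1}):\ \mathcal S_j\to\mathcal S_{j-1}.$$
The smoothing spaces are $\tilde{\mathcal S}_j=\ker\Pi_j=(I-Q^a_{j-1})\mathcal S_j^f$.

On $\mathcal S_m$, put $\tilde Q_k=\Pi_{k+1}\cdots\Pi_m$, with $\tilde Q_m=I$, and $D_j=\tilde Q_j-\tilde Q_{j-1}$. These definitions are consistent as $m$ varies. The splitting is direct, so (2.3) and (2.4) give
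$$\kappa_{k,m}\eqsim\sup_{u\in\mathcal S_m}\frac{|\tilde Q_ku|_1^2+\sum_{j=k+1}^m4^j\|D_ju\|^2}{|u|_1^2}.\tag{4.1}$$

### 4.1. Local methods

For $z\in\mathcal N_j$ and $z'\in\mathcal N_{j-1}$, let
$$b_j(z,z')=2^{d/2-1}\,(\Pi_j\phi_z^{(j)})(z').$$
The method is *local* if, for some $R_0$, these numbers vanish whenever $|z-z'|>R_02^{-j}$. From here to the end of §5, constants may depend on the method.

Every point of $Y_j$ lies within $C_02^{-j}$ of $Y_{j-1}$, for a mesh constant $C_0$. Put $R=R_0+C_0$ and
$$Z_j=\{z\in\mathcal N_j:\operatorname{dist}(z,Y_j)\le R2^{-j}\},\qquad V_j=\operatorname{span}\{\phi_z^{(j)}:z\in Z_j\}.$$
Then $\Pi_jV_j\subset V_{j-1}$, because $R_0+R+C_0=2R$.

A point of $Z_j$ is joined to $Y_j$ by a path in $\overline\Omega$ of length $O(2^{-j})$. This path meets boundedly many simplices of $\mathcal T_j$, so the simplices containing the point have diameter $\eqsim2^{-j}$. For $v\in V_j$ it follows that
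$$2^j\|v\|\eqsim|\hat v|,\qquad\hat v=\big(2^{j(1-d/2)}v(z)\big)_{z\in Z_j},$$
where $|\cdot|$ is the Euclidean norm.

Let $B_j=(b_j(z,z'))_{z\in Z_j,\,z'\in Z_{j-1}}$, so that $\widehat{\Pi_jv}=B_j^T\hat v$. Let $G_J$ be the block lower triangular matrix with identity diagonal blocks and
$$(G_J)_{ji}=B_jB_{j-1}\cdots B_{i+1},\qquad0\le i<j\le J.$$
Matrix norms are spectral norms. Note that $\|G_J\|$ is nondecreasing in $J$.

**Lemma 4.1.** *For a local WHB method, $\kappa_J\eqsim\|G_J\|^2$.*

*Proof.* Given $v_j\in V_j$, put $u=\sum_{j=0}^Jv_j$ and $x_k=\sum_{j\ge k}\tilde Q_kv_j\in V_k$. Then $G_J^T$ maps $(\hat v_j)$ to $(\hat x_k)$. Since $\tilde Q_ku=x_k+\sum_{j<k}v_j$, we have
$$\tilde Q_0u=x_0,\qquad D_ku=(I-\Pi_k)x_k\quad(k\ge1),\qquad x_k=\sum_{j\ge k}v_j-\sum_{j>k}D_ju.$$

For a given $u$, choose the $v_j$ from Lemma 3.3. The first two identities bound the numerator in (4.1) by a multiple of $\sum_k4^k\|x_k\|^2\lesssim\|G_J\|^2|u|_1^2$.

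Conversely, let the $v_j$ be arbitrary. The third identity, Young's convolution inequality, (4.1) and (2.2) give
$$\sum_k4^k\|x_k\|^2\lesssim\sum_j4^j\|v_j\|^2+\sum_{j\ge1}4^j\|D_ju\|^2\lesssim\kappa_J\sum_j4^j\|v_j\|^2 .\qquad∎$$

### 4.2. Stationary methods

Let $s>0$, and consider the closed ball of radius $s2^{-j}$ about a point $z$. The *$s$-pattern* of $(j,z)$ records, for every $i\ge0$,

- the points of $\mathcal N_{j+i}$ and the points of $Y_{j+i}$ in the ball;
- the numbers $b_{j+i+1}(y,y')$ for nodes $y,y'$ in the ball.

All points are expressed in the coordinates $2^j(x-z)$. A local WHB method is *stationary* if, for each $s$, the pairs $(j,z)$ with $j\ge0$ and $z\in Y_j$ have only finitely many $s$-patterns. The same is then true for $z\in Z_j$, as one sees by enlarging $s$ by $R$.

For example, consider uniform red refinement, with Bey's choice of diagonals in 3D [2]. After scaling by $2^j$, each simplex of $\mathcal T_j$ together with all its descendants is a translate of one of finitely many models. Thus there are finitely many patches of any fixed size. Any fixed number of damped Jacobi steps for the mass matrix then defines a stationary method, and so does $Q_j^a=0$. The same reasoning applies to self-similar red-green refinement towards a vertex.

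## 5. Establishing the growth law

We begin with an elementary fact about exponential polynomials.

**Lemma 5.1.** *Fix $m_0\ge1$ and finitely many distinct pairs $(\zeta,h)$ with $\zeta\in\mathbb C$, $0<|\zeta|\le1$, and $h\in\mathbb N_0$. There are $c>0$ and $N_0$ such that, for $N\ge N_0$ and all complex vectors $c_{\zeta,h}$ of any common dimension,*
$$\sum_{m=m_0}^N\Big|\sum_{\zeta,h}m^h\zeta^mc_{\zeta,h}\Big|^2\ge c\sum_{|\zeta|=1,\ h}N^{2h+1}|c_{\zeta,h}|^2 .$$

*Proof.* It suffices to treat scalars. Divide each sequence $m^h\zeta^m$ with $|\zeta|=1$ by $N^{h+1/2}$, and leave the others unchanged. As $N\to\infty$, their Gram matrix on $\{m_0,\dots,N\}$ converges to a block diagonal matrix. There is one block $(1/(h+h'+1))_{h,h'}$ for each unimodular $\zeta$. The remaining block is the $\ell_2$ Gram matrix of the decaying sequences. All blocks are positive definite by linear independence. ∎

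**Theorem 5.2.** *For every stationary WHB method there are an integer $n\ge0$ and a real $\mu\ge1$, with $(n,\mu)\neq(1,1)$, such that*
$$\kappa_J\eqsim J^n\mu^J,\qquad J\ge1.$$

*Proof.* *Step 1: the transfer operator.* Let $\mathcal X_s$ be the space of sequences $X=(X_j)_{j\ge0}$ of real symmetric matrices, with $X_j$ indexed by $Z_j$, that have two properties:

- $X_j(z,z')=0$ if $|z-z'|>s2^{-j}$;
- $X_j(z,z')$ depends only on the $s$-pattern of $(j,z)$ and on $2^j(z'-z)$.

By stationarity, $\mathcal X_s$ is finite dimensional, and $\|X\|=\sup_j\|X_j\|$ is a norm on it. It contains the sequence $I$ of identity matrices. Define
$$(\Phi X)_j=B_{j+1}^TX_{j+1}B_{j+1}.$$

Fix $s\ge2R_0+R$. A nonzero term $b_{j+1}(y,z)X_{j+1}(y,y')b_{j+1}(y',z')$ requires $|z-z'|\le(R_0+s/2)2^{-j}$. The $s$-pattern of $(j+1,y)$ and the membership of $y,y'$ in $Z_{j+1}$ are determined within distance $(R_0+s+R)2^{-j-1}$ of $z$. Both distances are at most $s2^{-j}$, so $\Phi\mathcal X_s\subset\mathcal X_s$. Similarly, $X\in\mathcal X_s$ implies $X^2=(X_j^2)_j\in\mathcal X_{2s}$.

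Put $W^m=\Phi^mI$, where the superscript on $W$ is an index. Thus
$$W^m_j=(B_{j+m}\cdots B_{j+1})^T(B_{j+m}\cdots B_{j+1}).$$
Since $-\|X\|W^m\le\Phi^mX\le\|X\|W^m$, we have $\|\Phi^m\|=\|W^m\|$. In particular, the spectral radius $\rho$ of $\Phi$ is the same on $\mathcal X_s$ and $\mathcal X_{2s}$. If $\rho>0$, the Jordan form gives an integer $r\ge0$ with
$$\|W^m\|\eqsim(m+1)^r\rho^m.\tag{5.1}$$
By finite dimensionality there is also $k_0$ such that
$$\|X\|\eqsim\max_{k\le k_0}\|X_k\|,\qquad X\in\mathcal X_s.\tag{5.2}$$

In view of Lemma 4.1, it suffices to prove
$$\|G_J\|^2\eqsim\begin{cases}1,&\rho<1,\\ J^{r+2},&\rho=1,\\ J^r\rho^J,&\rho>1.\end{cases}\tag{5.3}$$
Splitting $G_J$ into block diagonals gives $\|G_J\|\le\sum_{m\le J}\|W^m\|^{1/2}$, which proves all three upper bounds. The first lower bound is trivial. For $\rho>1$ and $J\ge k_0$, use $\|G_J\|^2\ge\max_{k\le k_0}\|W_k^{J-k_0}\|$ with (5.1) and (5.2). It remains to prove the lower bound for $\rho=1$.

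*Step 2: a conserved quadratic form.* Let $U^m=\sum_{l=0}^mW^l$. By the Jordan form, for large $m$ this is a finite sum of terms $m^h\zeta^mC_{\zeta,h}$ with $0<|\zeta|\le1$. Moreover,
$$U^m=m^{r+1}F+O(m^r),\qquad F=C_{1,r+1}\in\mathcal X_s,$$
since summation raises the degree only at $\zeta=1$. As the limit of $m^{-r-1}U^m$, the sequence $F$ is positive semidefinite. The identity $\Phi U^m=U^m+W^{m+1}-I$ gives $\Phi F=F$.

By (5.2), the linear functional $\sum_{k\le k_0}\operatorname{tr}X_k$ is comparable to $\|X\|$ for positive semidefinite $X$. By (5.1), its value at $U^m$ has order $m^{r+1}$. Therefore $F\ne0$.

Choose $k$ and a vector $y_k$ with $y_k^TF_ky_k=1$, and put $y_j=B_jy_{j-1}$ for $j>k$. Then
$$y_j^TF_jy_j=1\quad(j\ge k),\qquad|y_{k+i}|^2\lesssim(i+1)^r.\tag{5.4}$$

*Step 3: the vectors $F_jy_j$ are not small on average.* Put
$$\eta(i)=|F_{k+i}y_{k+i}|^2=y_k^T\big(\Phi^i(F^2)\big)_k\,y_k .$$
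By (5.4), the Cauchy-Schwarz inequality, and $F^2\le\|F\|F$,
$$(i+1)^{-r}\lesssim\eta(i)\le\|F\|.$$
Since $F^2\in\mathcal X_{2s}$, the sequence $\eta$ is eventually an exponential polynomial with bases of modulus at most one. It does not decay exponentially, so it has a nonzero term with a unimodular base. Lemma 5.1 gives $\sum_{i\le N}\eta(i)^2\gtrsim N$ for large $N$. As $\eta$ is bounded and nonnegative,
$$\sum_{i=0}^N\eta(i)\gtrsim N.\tag{5.5}$$

*Step 4: the test vector.* For $J\ge k$, apply $G_J^T$ to $(0,\dots,0,y_k,\dots,y_J)$. For $j\ge k$, block $j$ of the result is $U_j^{J-j}y_j$. Hence, by (5.4),
$$\sum_{j=k}^J|U_j^{J-j}y_j|^2\lesssim\|G_J\|^2(J-k+1)^{r+1}.$$
Summing over $k\le J\le k+2N$ and discarding terms on the left gives
$$\sum_{i=0}^N\sum_{m=0}^N|U^m_{k+i}y_{k+i}|^2\lesssim N^{r+2}\|G_{k+2N}\|^2 .$$

For fixed $i$, apply Lemma 5.1 to the sequence $m\mapsto U^m_{k+i}y_{k+i}$. Its coefficient of $m^{r+1}$ is $F_{k+i}y_{k+i}$, and the constants in the lemma do not depend on $i$. For large $N$, the left side is therefore at least a multiple of
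$$N^{2r+3}\sum_{i=0}^N\eta(i)\gtrsim N^{2r+4}.$$
Thus $\|G_{k+2N}\|^2\gtrsim N^{r+2}$. Monotonicity of $\|G_J\|$ completes the proof of (5.3). ∎

**Remark 5.3.** For HB on uniform meshes, $B_j$ is $2^{d/2-1}$ times an isometry. Hence $\rho=2^{d-2}$ and $r=0$, and (5.3) recovers the classical rates $J^2$ and $2^J$.

## 6. Sharpness in three dimensions

Let $\Omega=(0,2)^3$, and let $\mathcal T_j$ be the Kuhn triangulation of the grid of width $2^{-j}$. This is a uniform red refinement hierarchy. Define
$$C_ju=\sum_{z\in\mathcal N_j}\frac{(u,\phi_z^{(j)})}{(1,\phi_z^{(j)})}\phi_z^{(j)},\qquad Q_j^*=I-(I-C_j)^\nu .$$
The element mass matrix shows that the spectrum of $C_j$ on $\mathcal S_j$ lies in $[1/5,1]$. Thus $Q_j^*$ satisfies (1.1) with $\gamma=(4/5)^\nu$. Fix $\nu$ so large that this stationary method is optimal, which is possible by [18] or [1, Theorem 8.2].

For $z\in\mathcal N_j\setminus\mathcal N_{j-1}$, put $\psi_z=2^{j/2}(I-Q_{j-1}^*)\phi_z^{(j)}$. For $z\in\mathcal N_0$, put $\psi_z=\phi_z^{(0)}$. Every $w\in\mathcal S_j^f$ satisfies $w=(I-I_{j-1})(I-Q^*_{j-1})w$, so $\|(I-Q^*_{j-1})w\|\eqsim\|w\|$. Optimality therefore means that
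$$\Big|\sum_zc_z\psi_z\Big|_1^2\eqsim\sum_zc_z^2.\tag{6.1}$$

To a binary word $\epsilon=\epsilon_1\cdots\epsilon_j$ of length $j\ge0$ we assign the node
$$z_\epsilon=\Big(2^{-j}+\sum_{i=1}^j\epsilon_i2^{1-i}\Big)(1,1,1),$$
which first appears at level $j$. For $j\ge1$, let $\epsilon^-$ be $\epsilon$ without its last digit. Given bounded weights $\alpha_\epsilon$, set
$$\psi'_{z_\epsilon}=\psi_{z_\epsilon}-\alpha_\epsilon\psi_{z_{\epsilon^-}},$$
and leave all other basis functions unchanged. The subtracted function lies in $\mathcal S_{j-1}$ and is supported within $O(2^{-j})$ of $z_\epsilon$. The new basis therefore defines a local WHB method.

If $u=\sum c_z\psi_z=\sum c_z'\psi_z'$, then $c_z=c_z'$ off the binary tree. On the tree,
$$c=(I-A)c',\qquad(Ac')_\epsilon=\alpha_{\epsilon0}c'_{\epsilon0}+\alpha_{\epsilon1}c'_{\epsilon1}.$$
Let $\Gamma_{k,m}=\sum_{i\ge0}A^i$, restricted to the words of lengths $k+1,\dots,m$. It maps the coefficients $c$ on these words to the coefficients $c'$ on them.

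The quantity $4^j\|D_ju\|^2$ is comparable to the sum of the $(c_z')^2$ at level $j$. Also, (2.2) gives $|\tilde Q_ku|_1^2\lesssim|u|_1^2+\sum_{j>k}4^j\|D_ju\|^2$. From (4.1) and (6.1) we conclude that
$$\kappa_{k,m}\eqsim\|\Gamma_{k,m}\|^2,\qquad0\le k<m.\tag{6.2}$$
The constants depend on the weights only through $\sup|\alpha_\epsilon|$.

**Theorem 6.1.** *Let $n\ge0$ be an integer and $\mu\ge1$, with $(n,\mu)\ne(1,1)$. There is a stationary WHB method on these meshes with $\kappa_J\eqsim J^n\mu^J$.*

*Proof.* Zero weights give the pair $(0,1)$. For the other pairs, fix an integer $r\ge0$ and a real $\mu\ge1$, and choose the weight of a word of length $j$ as follows.

- If $r=0$, put $\alpha_\epsilon=\sqrt\mu$ when $\epsilon_j=0$.
- If $r\ge1$, put $\alpha_\epsilon=\sqrt\mu$ when $j\le r$ or $\epsilon_j\ge\epsilon_{j-r}$.

All other weights are zero.

For $j>r+1$, the $s$-pattern of a grid point $z$ is determined by $2^jz$ modulo $2^{r+2}$ and by its scaled position relative to the faces and the diagonal of the cube. These positions matter only within a bounded scaled distance. Hence the method is stationary.

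Call a continuation of a word *admissible* if all weights along it are nonzero. For $r\ge1$, this says that the digits do not decrease within any residue class of positions modulo $r$. A word therefore has at most $(m+1)^r$ admissible continuations by $m$ digits, and a word of zeros has $\gtrsim(m+1)^r$ of them. These statements also hold for $r=0$. The rows of $A^m$ have disjoint supports, so
$$\|A^m\|^2\le(m+1)^r\mu^m .$$

If $\mu>1$, summation gives $\|\Gamma_{0,J}\|^2\lesssim J^r\mu^J$. The row of the word $0$ gives the matching lower bound.

If $\mu=1$, summation gives $\|\Gamma_{0,J}\|^2\lesssim J^{r+2}$. Let $x$ be the indicator of the admissible continuations of the empty word with lengths $1,\dots,J$. Then $|x|^2\lesssim J^{r+1}$. At each word of $i$ zeros with $1\le i\le J/2$, the entry of $\Gamma_{0,J}x$ is $\gtrsim J^{r+1}$. Hence
$$\|\Gamma_{0,J}\|^2\gtrsim J\cdot J^{2r+2}/J^{r+1}=J^{r+2}.$$
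Now apply (6.2), with $r=n$ if $\mu>1$ and $r=n-2$ if $\mu=1$. ∎

For the remaining weights we use a single branch. Give the word of $j$ zeros the weight $a_j$, with $a_1=0$, and give all other words the weight zero. Then $\Gamma_{k,m}$ is the direct sum of an identity and the upper triangular matrix
$$g_{il}=a_{i+1}\cdots a_l,\qquad k<i\le l\le m.\tag{6.3}$$

**Theorem 6.2.** *For every real $\beta\ge2$ there is a local WHB method on these meshes with $\kappa^{[L]}\eqsim\kappa_L\eqsim L^\beta$.*

*Proof.* For $\beta=2$, take $a_j=1$ for $j\ge2$. The $L\times L$ triangular matrix of ones has norm $\eqsim L$.

For $\beta>2$, put $b=(\beta-1)/2>1/2$ and $a_j=(j/(j-1))^b$ for $j\ge2$. Then $g_{k+i,k+l}\le(l/i)^b$ for $1\le i\le l\le L$, with equality when $k=0$. The squared Frobenius norm is at most $\sum_ii^{-2b}\sum_{l\le L}l^{2b}\lesssim L^\beta$. For $k=0$, the first row has squared norm $\gtrsim L^\beta$. ∎

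**Remark 6.3.** Without stationarity, the supremum over starting levels in Theorem 3.1 is necessary. Let $(a_j)$ consist of ever longer runs of ones, separated by sufficiently long runs of zeros. Then $\kappa_J$ tends to infinity as slowly as desired.

We do not claim that these examples satisfy (1.1). However, polynomial loss also occurs for ordinary mass matrix iterations.

**Corollary 6.4.** *For some $t\in(0,1)$, the corrections $Q_j^a=tQ_j^*$ satisfy (1.1) with $\gamma<1$ and give $\kappa_J\eqsim J^n$ for an integer $n\ge2$.*

*Proof.* For $0<t\le1$, (1.1) holds with $\gamma=1-t+t(4/5)^\nu<1$. The numbers $b_j(z,z')$ are affine in $t$. Define $\mathcal X_s$ using the patterns for $t=0$ and $t=1$ together. Then the proof of Theorem 5.2 applies for all $t$ with one space $\mathcal X_s$, and the spectral radius $\rho(t)$ is continuous. We have $\rho(0)=2$ by Remark 5.3, and $\rho(1)<1$ by optimality and (5.3). Choose $t$ with $\rho(t)=1$. ∎

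## 7. $H^1$-stable projections

For a WHB method, let
$$K_J=\max_{k\le J}\ \sup_{u\in\mathcal S_J}\frac{|\tilde Q_ku|_1}{|u|_1}.$$
The proof of [1, Theorem 9.1] gives $K_J^2\lesssim\kappa_J$. Theorem 3.1 shows how far this inequality can be reversed.

**Theorem 7.1.** *Every WHB method, local or not, satisfies*
$$K_J^2\lesssim\kappa_J\lesssim K_J^4,\qquad J\ge1.$$
*The constants depend only on the mesh constants and the $L_2$-bound of the corrections. Conversely, whenever $1\le K^2\le\kappa\le K^4$, there is a local WHB method on the meshes of §6 with $K_J\eqsim K$ and $\kappa_J\eqsim\kappa$ for all large $J$. These constants and the $L_2$-bound of the corrections are independent of $K$ and $\kappa$.*

*Proof.* The first inequality follows from (4.1) and from (2.2) applied to $\tilde Q_ku=\tilde Q_0u+\sum_{j=1}^kD_ju$.

For the second, let $w\in\tilde{\mathcal S}_j$. Then $w=(I-\Pi_j)(w-\Theta_{j-1}w)$, so $2^j\|w\|\lesssim|w|_1$ by (3.4). Since $|D_ju|_1\le2K_J|u|_1$, formula (4.1) gives
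$$\kappa_{k,k+L}\le C_1LK_J^2,\qquad k+L\le J.$$
Take $L=\lfloor C_1K_J^2/c\rfloor+1$, with $c$ from (3.2). If $L\le J$, then $cL^2>C_1LK_J^2$, and (3.2) forces $c\kappa_J\le C_1LK_J^2$. If $L>J$, then $\kappa_J\le C_1JK_J^2\le C_1LK_J^2$. In both cases $\kappa_J\lesssim K_J^4$.

For the examples, use a single branch as in (6.3). Up to level $k$, the functions $\tilde Q_ku$ and $u$ have the same coefficients in the basis $(\psi_z)$, except at the word of $k$ zeros. There $c$ is replaced by $c'$. By (6.1),
$$K_J^2\eqsim\max_{1\le i\le J}\sum_{l=i}^Jg_{il}^2 .$$

Let $(a_2,a_3,\dots)$ consist of $N-1$ ones, $h$ twos, $N-1$ ones, and then zeros, where $N\ge1$ and $h\ge0$. Let $J\ge2N+h$. Outside its leading block of size $2N+h-1$, the matrix $g$ is the identity. In that block $g_{il}=g_{1l}/g_{1i}$, with
$$\sum_lg_{1l}^2\eqsim N4^h,\qquad\sum_ig_{1i}^{-2}\eqsim N.$$
Thus $K_J^2\eqsim N4^h$, and the squared Frobenius norm of the block is $\lesssim N^24^h$. Its upper right $N\times N$ corner has all entries equal to $2^h$. Hence $\kappa_J\eqsim N^24^h$ by (6.2). It remains to choose $N\eqsim\kappa/K^2$ and $4^h\eqsim K^4/\kappa$. ∎

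## 8. Conclusion

We have determined how mildly optimality can fail for the multilevel splittings considered here. On red-green meshes, a suboptimal splitting loses at least a multiple of $L^2$ on some block of $L$ levels, for every $L$. In this sense the classical 2D hierarchical basis already has the smallest possible loss. For stationary WHB methods, the possible rates are exactly $1$, the powers $J^2,J^3,\dots$, and $J^n\mu^J$ with an integer $n\ge0$ and $\mu>1$. For every WHB method, the condition number lies between multiples of $K_J^2$ and $K_J^4$, and the examples fill this range.

The growth law was proved only for direct splittings. For redundant smoothing spaces we have the lower bound of Theorem 3.1 but no classification. We have also not determined the exponent $n$ in Corollary 6.4.
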